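# Auction design with ambiguity: Win-lose dependent transfers for random and non-monotone allocation rules

Claude

*Autonomous unpublished manuscript*

**Abstract.** A seller faces maxmin bidders with independent private values. Their sets of priors are closed under conditional expectation, as divergence balls are. Baik and Hwang (2021) impose a linear constraint on winners' and losers' payments. They prove that win-lose dependent transfers are optimal for allocation rules that are deterministic, are monotone, and give no type below the highest a sure win. We extend their constraint to lotteries, by applying it to the line through any two outcomes, and prove their conclusion for every monotone rule. If types have full support and the seller also chooses the allocation, monotonicity costs no revenue. This holds among all mechanisms in the no premium and winner-favored classes, and among deterministic mechanisms in every class. For continuous positive type densities, we obtain an optimal winner-favored mechanism and a minimax formula for its revenue. With two identical bidders and relative entropy or partial contamination, the first-price and all-pay auctions are strictly suboptimal in their classes, whatever the reserve.

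## 1. Introduction

This paper concerns revenue maximization when bidders evaluate an auction by its worst expected payoff over a set of priors (Gilboa and Schmeidler, 1989). An unconstrained, ambiguity neutral seller insures such bidders completely, which generally requires paying losers (Bose et al., 2006). Baik and Hwang (2021) ask what the seller should do when payments are constrained. Their main theorem says that, for a given allocation rule, a bidder's payment need depend only on her report and on whether she wins. For the efficient rule, this singles out the first-price auction if losers cannot be paid, and the all-pay auction if winners cannot be charged more than losers.

Their theorem places three restrictions on the allocation rule: it uses no lotteries, no type below the highest wins for sure, and the worst-case winning probability is monotone. Each excludes something a seller could use. Lotteries hedge ambiguity, and a sure win removes it. Monotonicity does not follow from incentive compatibility in this model.

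Our first contribution, Theorem 1, addresses all three restrictions. It allows any number of possibly asymmetric bidders whose sets of priors are closed under conditional expectation. To constrain payments for lotteries, we require that any two outcomes with different winning probabilities be consistent with a permitted pair of winning and losing payments. For deterministic rules this is the original constraint. The theorem has three parts; the last two assume full support.

1. For every monotone rule, an explicit win-lose dependent transfer is optimal.
2. In a family of classes that includes the no premium and winner-favored classes, these mechanisms achieve the supremum of revenue over *all* allocation rules.
3. In every class, their deterministic members achieve the supremum over all deterministic rules.

Part 1 contains the theorem of Baik and Hwang. Parts 2 and 3 must change the allocation, because some non-monotone rules are implementable but not by win-lose dependent transfers (Example 2).

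The proof has two main steps. A covariance inequality bounds the payment of each type. We then reassign allocations among the types of each bidder, in increasing order of worst-case winning probability. The reassignment preserves the type distribution, so it does not affect her opponents.

Our second contribution concerns optimal allocations. Baik and Hwang show that, under contamination and their three restrictions, the two standard auctions stay optimal when the allocation is chosen. We show that this depends on the restrictions. With two identical bidders, a continuous positive density, and either relative entropy or partial contamination, both auctions are beaten by giving one bidder's highest types a sure win (Proposition 4). The improving rule is deterministic, so this result does not rely on our treatment of lotteries. For continuous positive densities we then solve the winner-favored problem (Proposition 5 and Corollary 3). We also solve the deterministic no premium problem for identical regular bidders under contamination (Proposition 6).

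Section 2 gives the model and Section 3 the main theorem. Sections 4 and 5 treat transfers and allocations. Section 6 reviews earlier work and lists what remains open.

## 2. Model

### 2.1. Agents and preferences

There are one object and $n\ge2$ bidders. Values lie in $\Theta=[\underline\theta,\bar\theta]$, where $0\le\underline\theta<\bar\theta$. The seller believes that they are independent, with atomless distributions $P_i$. Expectations $\mathbb E$ and the phrase "almost everywhere" (a.e.) refer to this belief. All functions are Borel.

Write $\omega\in\Theta^{n-1}$ for the types of bidder $i$'s opponents. Her priors about $\omega$ form a nonempty set $\Delta_i$ of probability densities with respect to $P_{-i}$. She values a bounded payoff $\pi(\omega)$ at
$$V_i(\pi):=\inf_{q\in\Delta_i}\mathbb E[q\pi].$$

**Assumption D.** If $q\in\Delta_i$ and $\mathcal E$ is a sub-$\sigma$-algebra, then $\mathbb E[q\mid\mathcal E]\in\Delta_i$.

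Every divergence ball of Baik and Hwang has this property, as the proof of their Proposition 2 shows. For $n>2$, the priors concern the whole profile $\omega$ and need not be product measures.

**Example 1.** (a) *Relative entropy.* Here $\Delta_i=\{q:\mathbb E[q\log q]\le\eta\}$, with $\eta>0$.

(b) *Contamination.* Here $\Delta_i=\{q:q\ge1-\eta\}$, with $0<\eta<1$. Thus $V_i(\pi)=(1-\eta)\mathbb E\pi+\eta\operatorname{ess\,inf}\pi$.

The functional $V_i$ is monotone, superadditive and positively homogeneous, and $V_i(\pi+c)=V_i(\pi)+c$. Assumption D gives $1\in\Delta_i$, so $V_i(\pi)\le\mathbb E\pi$. Appendix A proves the following further properties.

**Lemma 1.** *Let Assumption D hold.*

*(i) $V_i(\mathbb E[\pi\mid\mathcal E])\ge V_i(\pi)$, and $V_i(\pi)$ depends only on the distribution of $\pi$.*

*(ii) For each $\pi$ and $\varepsilon>0$, there is a nonincreasing step function $\psi$ such that $q=\psi(\pi)\in\Delta_i$ and $\mathbb E[q\pi]\le V_i(\pi)+\varepsilon$.*

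*(iii) Let $g_i(p):=V_i(\mathbf 1_E)$ for an event $E$ of probability $p$, and $h_i(s):=1-g_i(1-s)$. Then $g_i$ is nondecreasing, $g_i$ is left-continuous on $(0,1)$, and $h_i(s)/s$ is nonincreasing.*

### 2.2. Mechanism design

As in Baik and Hwang (2021), mechanisms are static and direct, and reports are pure. If bidder $i$ reports $\theta$ and the others report $\omega$, she wins with probability $x_i(\theta,\omega)\ge0$ and makes the expected payment $t_i(\theta,\omega)$. The winning probabilities sum to at most one, and $t$ is bounded. Put
$$
\begin{aligned}
X_i(\theta)&:=\mathbb E[x_i(\theta,\cdot)], & Y_i(\theta)&:=V_i(x_i(\theta,\cdot)),\\
T_i(\theta)&:=\mathbb E[t_i(\theta,\cdot)], & U_i(\theta)&:=V_i(\theta x_i(\theta,\cdot)-t_i(\theta,\cdot)).
\end{aligned}
$$
These functions are measurable, since $\Delta_i$ has a countable $L^1$-dense subset. The mechanism is *feasible* if, for all $i,\theta,z$,
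$$U_i(\theta)\ge0\quad\text{and}\quad U_i(\theta)\ge V_i(\theta x_i(z,\cdot)-t_i(z,\cdot)).$$

**Definition 1.** The rule $x$ is *monotone* if every $Y_i$ is nondecreasing. It is *deterministic* if $x_i(\theta,\cdot)\in\{0,1\}$ a.e., for all $i$ and $\theta$.

Fix $0\le\alpha\le\beta$ and $K\ge0$, and let $\gamma:=\beta-\alpha$. Baik and Hwang require
$$\alpha t^w-\beta t^l\le K \tag{1}$$
for any winning payment $t^w$ and losing payment $t^l$ of the same type. This leaves outcomes with $0<x_i<1$ unconstrained, so it has to be extended.

Two outcomes $(p,\tau)$ and $(p',\tau')$, with winning probabilities $p>p'$, lie on exactly one line $p\mapsto t^wp+t^l(1-p)$. We require that line to satisfy (1). Written out, the requirement is the following.

**Assumption T.** For each $i$, a.e. $\theta$ and a.e. pair $(\omega,\omega')$, the outcomes $(p,\tau)=(x_i,t_i)(\theta,\omega)$ and $(p',\tau')=(x_i,t_i)(\theta,\omega')$ satisfy
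$$p>p'\ \Longrightarrow\ (\alpha+\gamma p')\tau-(\alpha+\gamma p)\tau'\le K(p-p'). \tag{2}$$

For $p=1$ and $p'=0$, this is (1). The *limited premium* class has $(\alpha,\beta)=(0,1)$, and is called *no premium* when $K=0$. The *winner-favored* class has $(\alpha,\beta,K)=(1,1,0)$.

A feasible mechanism that satisfies Assumption T is *admissible*. The seller's problem is
$$\sup\Big\{\operatorname{Rev}(x,t):=\sum_i\mathbb E[T_i]\ :\ (x,t)\text{ is admissible}\Big\}. \tag{P}$$

## 3. Main Result

### 3.1. Statement

**Definition 2** (Baik and Hwang, 2021). A transfer is *win-lose dependent* if $t_i=t_i^w(\theta)x_i+t_i^l(\theta)(1-x_i)$, with $\theta-t_i^w(\theta)\ge-t_i^l(\theta)$.

We use the conventions $0/0=0$ and $c/0=\infty$ for $c>0$. For a monotone rule $x$, define
$$U_i^*(\theta):=\int_{\underline\theta}^{\theta}Y_i(z)\,dz,\qquad d_i(\theta):=\frac{(\alpha\theta+\gamma U_i^*(\theta)-K)^+}{\alpha+\gamma Y_i(\theta)}.$$
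Since $U_i^*\le\theta Y_i$, we have $0\le d_i\le\theta$. Consider the transfer
$$t_i^x(\theta,\omega):=\theta x_i(\theta,\omega)-U_i^*(\theta)-d_i(\theta)\,[x_i(\theta,\omega)-Y_i(\theta)]. \tag{3}$$
It is win-lose dependent, and $d_i$ is the gap between the winning and losing payoffs. Its revenue is
$$R(x):=\sum_i\mathbb E\big[\theta_iX_i-U_i^*-d_i(X_i-Y_i)\big].$$
The reduced problem, in which no transfers appear, is
$$\sup\{R(x):x\text{ is monotone}\}. \tag{R}$$

**Theorem 1.** *Let Assumption D hold.*

*(i) If $x$ is monotone, then $(x,t^x)$ is admissible. It collects at least as much in expectation from almost every type as any admissible $(x,t)$.*

*Suppose in addition that every $P_i$ has full support.*

*(ii) Let $K=0<\beta$. For every admissible $(x,t)$ and $\varepsilon>0$, some monotone $\hat x$ has $R(\hat x)\ge\operatorname{Rev}(x,t)-\varepsilon$. Hence (P) and (R) have the same value, and $(x,t^x)$ solves (P) whenever $x$ solves (R).*

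*(iii) For arbitrary $\alpha,\beta,K$, the conclusions of (ii) hold when $x$, $\hat x$ and both problems are restricted to deterministic rules.*

The proof is in Section 3.2. Part (i) implies Theorem 1 of Baik and Hwang. Indeed, under their hypotheses every feasible mechanism in their class is admissible, and $t^x$ satisfies the constraints of their reduced problem.

Monotonicity cannot simply be deleted from their theorem, as the next example shows.

**Example 2.** Take two bidders with uniform values on $[1,3]$, contamination with $\eta=1/2$, and the no premium class. Bidder 2 never wins or pays. Bidder 1 wins on an event of probability $1/2$ if $\theta\le2$, and on an event of probability $1/4$ if $\theta>2$. Thus $Y_1$ drops from $1/4$ to $1/8$.

Give her payoff zero when she loses and on half of her winning event. On the other half, choose a constant payoff that makes $U_1(\theta)=(\theta-1)/4$. A report $z$ gives a type $\theta>z$ at most $U_1(z)+(\theta-z)/4$. It gives a type $\theta<z$ at most $U_1(z)-(z-\theta)/2$. So this mechanism is admissible.

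Suppose a win-lose dependent transfer were admissible. By (4) below, for $z>2$,
$$U_1(z)\ge U_1(2)+(z-2)/4\ge1/4.$$
For a.e. such $z$ the losing payoff is nonpositive, so the payoff gap is at least $2$. Type $2$ then obtains $U_1(z)-(z-2)/8>U_1(2)$ by reporting $z$, a contradiction.

### 3.2. Proof

We drop the bidder's index where possible. The first ingredient bounds information rents. It sharpens the bound of Bose et al. (2006) by replacing $Y$ with its running supremum,
$$M(z):=\sup_{s\le z}Y(s).$$

**Proposition 1** (Information rents). *In every feasible mechanism,*
$$U(\theta)\ge U(z)+(\theta-z)Y(z)\ \text{ for }z\le\theta,\qquad U(\theta)\ge\int_{\underline\theta}^\theta M(z)\,dz. \tag{4}$$

The second ingredient bounds payments. For $0\le y\le p\le1$ and $u\ge0$, put
$$\Phi(\theta,u,p,y):=\theta p-u-\frac{(p-y)(\alpha\theta+\gamma u-K)^+}{\alpha+\gamma y}.$$
This function is nonincreasing in $u$. Under $t^x$, the interim payment is $\Phi(\theta,U^*,X,Y)$. It is nonnegative, because $d\le\theta$ and $U^*\le\theta Y$.

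**Proposition 2** (Payments). *Let Assumption D hold. In every admissible mechanism, for a.e. $\theta$,*
$$(\alpha+\gamma Y)(\theta X-U-T)\ge(X-Y)(\alpha\theta+\gamma U-K), \tag{5}$$
*and consequently $T\le\Phi(\theta,U,X,Y)$.*

The reason is that a pessimistic bidder overweights the states in which she is unlikely to win. Assumption T limits how far the seller can compensate her in those states.

The third ingredient sorts types.

**Lemma 2** (Sorting). *Let $P$ be atomless with full support. Let $I\subset\Theta$ be an interval, and let $k:I\to\mathbb R$ take finitely many values. There is a $P$-preserving map $\sigma:I\to I$ such that $k\circ\sigma$ is nondecreasing and*
$$k(\sigma(z))\le\max\{k(s):s\in I,\ s\le z\}$$
*for all but finitely many $z$.*

These three results are proved in Appendix B. Given an allocation rule $x'$ and $P_i$-preserving maps $\sigma_i$, define the *relabelled* rule
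$$\hat x(\theta_1,\dots,\theta_n):=x'(\sigma_1(\theta_1),\dots,\sigma_n(\theta_n)).$$
The random variables $\hat x_i(z,\cdot)$ and $x_i'(\sigma_i(z),\cdot)$ have the same distribution. Lemma 1(i) therefore gives
$$\hat X_i=X_i'\circ\sigma_i,\qquad \hat Y_i=Y_i'\circ\sigma_i. \tag{6}$$

**Proof of Theorem 1.**

*Part (i).* Under $t^x$, truthful reporting gives utility $U^*$. For every real $c$ we have $V(cx)\le cY$. This is an equality if $c\ge0$, and it follows from $V(cx)\le cX$ if $c<0$. Hence a type $\theta$ who reports $z$ obtains
$$U^*(z)-d(z)Y(z)+V\big((d(z)+\theta-z)\,x(z,\cdot)\big)\le U^*(z)+(\theta-z)Y(z)\le U^*(\theta).$$
The last step uses monotonicity. Moreover,
$$\alpha t^w-\beta t^l=\alpha\theta+\gamma U^*-d(\alpha+\gamma Y)\le K.$$
So $(x,t^x)$ is admissible. For any admissible $(x,t)$, Propositions 1 and 2 give $T\le\Phi(\theta,U,X,Y)\le\Phi(\theta,U^*,X,Y)$ a.e.

*Part (ii).* When $K=0$ and $\alpha+\gamma y>0$,
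$$\Phi(\theta,u,p,y)=\frac{\alpha+\gamma p}{\alpha+\gamma y}\,(\theta y-u). \tag{7}$$

*Step 1: construction.* Fix an integer $N$ and treat each bidder as follows. Let $y(\theta):=\lfloor NY(\theta)\rfloor/N$. If $Y(\theta)>0$, multiply $x(\theta,\cdot)$ by $y(\theta)/Y(\theta)$; otherwise leave it unchanged. The resulting rule $x'$ has $Y'=y$.

Let $Z:=\{M=0\}$, an initial interval, and $I:=\Theta\setminus Z$. Let $\sigma$ be the identity on $Z$, and on $I$ the map given by Lemma 2 for $k=y$. By (6), the relabelled rule $\hat x$ is monotone, and $\hat Y\le M$ outside a finite set. Write $\hat U$ and $\hat T$ for the interim quantities under $t^{\hat x}$. Proposition 1 gives $\hat U\le U$.

*Step 2: comparison.* For a.e. $z\in Z$, we have $\hat T(z)=\Phi(z,0,X(z),0)\ge T(z)$.

For $z\in I$, put $s=\sigma(z)$. The convex function $\hat U$ has the subgradient $y(s)$ at $z$, so
$$zy(s)-\hat U(z)\ge sy(s)-\hat U(s)\ge sy(s)-U(s).$$
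By (7) and $\hat T\ge0$, it follows that $\hat T(z)\ge G_N(s)$, where
$$G_N(s):=\frac{\alpha+\gamma X'(s)}{\alpha+\gamma y(s)}\,\big(sy(s)-U(s)\big)^+\quad\text{if }y(s)>0,$$
and $G_N(s):=0$ otherwise. Since $\sigma$ preserves $P$, we get $\int_I\hat T\,dP\ge\int_IG_N\,dP$.

*Step 3: limit.* We claim that $\liminf_NG_N\ge T$ a.e. on $I$. Where $Y(s)>0$, this follows from (7) and Proposition 2.

If $s\in I$ and $Y(s)=0$, some lower type has $Y>0$, so $U(s)>0$ by (4). For $\alpha>0$, (7) gives $T(s)\le0$. For $\alpha=0$, (5) forces $X(s)=0$, and again $T(s)\le0$. This proves the claim.

Fatou's lemma, summed over bidders, now yields $\liminf_NR(\hat x)\ge\operatorname{Rev}(x,t)$. The statements about (P) and (R) follow from this and part (i).

*Part (iii).* Here $Y=g(X)$.

*Step 1: construction.* Let $p(\theta):=\lfloor NX(\theta)\rfloor/N$. Fix an opponent $j$. Intersect the winning event of type $\theta$ with $\{\theta_j\le c\}$, taking the least $c\in\Theta$ that leaves probability $p(\theta)$. This cutoff exists because $P_j$ is atomless, and it is measurable in $\theta$.

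Do this for every bidder, and relabel by Lemma 2 with $I=\Theta$ and $k=p$. The resulting rule $\hat x$ is deterministic, and $\hat X=p\circ\sigma$ and $\hat Y=g(\hat X)$ are nondecreasing. As before, $\hat Y\le M$ outside a finite set, so $\hat U\le U$.

*Step 2: comparison.* Fully insured types may now pay less after sorting. We handle this with a correction term whose mean is preserved. Let
$$C:=\{\xi\in\Theta:\alpha\xi+\gamma\hat U(\xi)\le K\},\qquad \Psi(\theta):=\int_{[\underline\theta,\theta]\cap C}(\hat X-\hat Y)\,d\xi .$$
The set $C$ is an initial interval. Fix $z$, write $p_0=\hat X(z)$ and $y_0=\hat Y(z)$, and set
$$H(\xi):=\Phi(\xi,\hat U(\xi),p_0,y_0)-\Psi(\xi).$$
We claim that $z$ maximizes $H$. If $\alpha+\gamma y_0>0$, then $H$ is Lipschitz, and for Lebesgue-a.e. $\xi$,
$$H'(\xi)=\begin{cases}p_0-\hat X(\xi),&\xi\in C,\\[4pt] \dfrac{\alpha+\gamma p_0}{\alpha+\gamma y_0}\,\big(y_0-\hat Y(\xi)\big),&\xi\notin C.\end{cases}$$
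Both expressions are nonnegative for $\xi<z$ and nonpositive for $\xi>z$.

If $\alpha+\gamma y_0=0$, then $z\in C$ and the argument on $C$ is unchanged. Points outside $C$ exist only if $\gamma>0$, in which case $y_0=0$. If $p_0>0$, then $H=-\infty$ at those points. If $p_0=0$, then $H=-\hat U-\Psi$ is nonincreasing. The claim follows.

Put $\Phi_N(s):=\Phi(s,U(s),p(s),g(p(s)))$. From $H(z)\ge H(\sigma(z))$ and $\hat U\le U$, we obtain
$$\hat T(z)-\Psi(z)+\Psi(\sigma(z))\ge\Phi_N(\sigma(z)).$$
The left side is also at least $-\bar\theta$. Integration cancels the two $\Psi$ terms and gives
$$\mathbb E[\hat T]\ge\mathbb E[\max\{\Phi_N,-\bar\theta\}].$$

*Step 3: limit.* As $N\to\infty$, $p(s)$ tends to $X(s)$ from below, and it equals $X(s)$ if $X(s)\in\{0,1\}$. So $g(p(s))\to Y(s)$ by Lemma 1(iii). Therefore $\Phi_N(s)\to\Phi(s,U,X,Y)$ wherever $\alpha+\gamma Y>0$.

The same limit holds a.e. where $\alpha+\gamma Y=0$, because the numerators of both fractions vanish. This is immediate if $\alpha=\gamma=0$. Otherwise it follows from (5), $Y=0$ and $p\le X$. Proposition 2 and Fatou's lemma complete the proof. ∎

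## 4. Optimal transfer rules

### 4.1. Limited premium transfers

In this class, (2) reads $p'(\tau+K)\le p(\tau'+K)$. For $K=0$, the price per unit of winning probability does not fall when competition reduces that probability. Theorem 1(i) gives the following result, whose deterministic case is essentially Proposition 3 of Baik and Hwang.

**Corollary 1.** *Let Assumption D hold and let $x$ be monotone. An optimal limited premium transfer is (3) with $d_i=(U_i^*-K)^+/Y_i$. For $K=0$, a bidder pays $\theta-U_i^*(\theta)/Y_i(\theta)$ if she wins and nothing if she loses.*

Another way to treat lotteries is to impose only $t\ge-K$. This can raise revenue, since the seller can then provide insurance in kind. For instance, if $\theta x_i\ge U_i^*$ in every state, full insurance needs no negative payment.

We solve this variant when $V_i$ is *comonotonic additive*, that is, additive over nondecreasing functions of a common random variable. Contamination has this property; relative entropy does not. The solution is a deductible contract, as in Arrow (1963).

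**Proposition 3.** *Let Assumption D hold, let every $V_i$ be comonotonic additive, and let $x$ be monotone. Among feasible transfers with $t\ge-K$, revenue is maximized by*
$$t_i=\max\{\theta x_i-c_i(\theta),\,-K\},$$
*where $c_i(\theta)$ is the least $c$ such that $V_i(\min\{\theta x_i(\theta,\cdot)+K,\,c\})=U_i^*(\theta)$.*

The proof is in Appendix C.

### 4.2. Winner-favored transfers

In this class, (2) says that a bidder pays weakly less in states where she is more likely to win. Since $d_i=\theta$, Theorem 1(i) extends the transfer in Proposition 4 of Baik and Hwang to lotteries.

**Corollary 2.** *Let Assumption D hold and let $x$ be monotone. An optimal winner-favored transfer charges $\theta Y_i(\theta)-U_i^*(\theta)$ in every state.*

## 5. Optimal allocation rules

In this section Assumption D holds, and each $P_i$ has a distribution function $F_i$ with a continuous positive density $f_i$ on $\Theta$. The proofs are in Appendix C.

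For $r\in[\underline\theta,\bar\theta)$, let $x^r$ award the object to the highest type, provided that it is at least $r$. With identical bidders, Baik and Hwang identify $(x^r,t^{x^r})$ with the first-price auction in the no premium class and with the all-pay auction in the winner-favored class.

**Proposition 4.** *Consider two identical bidders, and let $K=0<\beta$. Suppose that $g(p)>0$ for some $p<1$ and that $h(s)/s\to\infty$ as $s\downarrow0$. Both conditions hold in Example 1(a) and (b). Then, for every $r$, some deterministic monotone rule $x$ has $R(x)>R(x^r)$.*

The improvement gives the object to bidder 1 whenever her type is near the top. She then faces no ambiguity. For a suitable cutoff, this gain exceeds the cost of bidder 2's additional exposure and of the misallocation.

We next solve the winner-favored problem. Let $J_i:=\theta-(1-F_i)/f_i$, let $\bar J_i$ be its ironed version (Myerson, 1981), and put $v_i:=\max\{\bar J_i,0\}$. For any allocation rule, define
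$$W(x):=\sum_i\mathbb E[v_i(\theta_i)Y_i(\theta_i)].$$
This functional is concave in $x$. Let $\mathcal Q$ be the set of Borel profiles $(q_i(\theta_i,\omega))_i$ such that each $q_i(\theta_i,\cdot)$ lies in the $L^1$-closed convex hull of $\Delta_i$.

**Proposition 5.** *In the winner-favored class, (P) has a solution $(x^*,t^{x^*})$ in which $x^*$ is monotone and maximizes $W$ over all allocation rules. Its revenue is*
$$\max_xW(x)=\inf_{q\in\mathcal Q}\mathbb E\Big[\max_i\,v_i(\theta_i)\,q_i(\theta_i,\theta_{-i})\Big]. \tag{8}$$

Without ambiguity, (8) is Myerson's formula. In the two leading examples we can say more.

**Corollary 3.** *Consider the winner-favored class.*

*(i) Under contamination, let $v^{\max}:=\max_jv_j(\theta_j)$ and $e_i(\theta_i):=v_i(\theta_i)-(1-\eta)\mathbb E[v^{\max}\mid\theta_i]$. The optimal revenue is*
$$(1-\eta)\,\mathbb E[v^{\max}]+\max_i\mathbb E[e_i^+]. \tag{9}$$
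*An optimal rule selects a bidder $i$ who attains this maximum and lets her win whenever $e_i(\theta_i)>0$. Otherwise the highest positive $v_j$ wins.*

*(ii) Under relative entropy, some optimal rule satisfies, a.e.,*
$$x_i=\big(a_i(\theta_i)-\lambda_i(\theta_i)\,\nu\big)^+,\qquad\lambda_i\ge0. \tag{10}$$
*Here $\nu$ depends on the profile and is common to all bidders. It makes $\sum_ix_i=1$ whenever some $\lambda_i(\theta_i)>0$.*

*(iii) Under relative entropy, with two identical bidders and strictly increasing $J$, no deterministic mechanism is optimal once $\eta>0$ is small enough.*

For two identical regular bidders, the first term of (9) is the revenue of the all-pay auction in Corollary 4 of Baik and Hwang. The second term is what their restrictions forgo. With uniform values on $[0,1]$ and $\eta=1/2$, revenue rises from $5/24\approx0.208$ to about $0.318$.

In (10), each report acts as a linear demand schedule for winning probability, and $\nu$ clears the market. The allocation is thus described by two numbers per type.

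Finally, Theorem 1(iii) identifies the best deterministic no premium mechanism under contamination.

**Proposition 6.** *Consider identical bidders under contamination, with $J$ and $\theta+F/f$ nondecreasing. Put $J^s:=J+\eta(1-F(s))/f$. The maximal revenue of a deterministic admissible no premium mechanism is*
$$\max_{s\in\Theta}\Big\{s(1-F(s))+\mathbb E\big[\mathbf 1_{\{\theta_1\le s\}}\max\{0,J^s(\theta_1),J(\theta_2),\dots,J(\theta_n)\}\big]\Big\}. \tag{11}$$
*For a maximizing $s$, an optimal rule lets bidder 1 win if $\theta_1>s$. Otherwise the highest positive score in (11) wins. Payments are those of Corollary 1.*

## 6. Discussion

### 6.1. Related literature

*Auctions with ambiguity.* The model, constraint (1) and the notion of win-lose dependence come from Baik and Hwang (2021), who build on Lo (1998) and Bose et al. (2006). We know the related work of Hwang, Koh and Baik only through its description in Pudovikov et al. (2026). According to that description, it proves first-price optimality among efficient mechanisms without transfers to losers, for a given reserve. Proposition 4 is consistent with this, since it changes the allocation.

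*Non-expected utility.* Gershkov et al. (2022) derive optimal auctions under constant risk aversion, and Andreyanov et al. (2026) allow bidders with different risk attitudes. Ahn et al. (2026) study dynamic mechanisms, including winner-pay mechanisms. In those models the seller's randomization is itself a risk that bidders dislike. Here it is evaluated by expectation and can hedge ambiguity, an observation that goes back to Raiffa (1961). Budish and Takeyama (2001) show that a buy price can raise revenue from risk-averse bidders. The sure win in Section 5 plays a similar role.

*Downward incentive constraints.* Working with all downward constraints goes back to Moore (1984). Yang (2021) uses the running maximum of an allocation to prove that these constraints suffice in one-dimensional screening. Proposition 1 applies that idea. Our sorting argument must in addition preserve the bidders' joint supply constraint and account for the cost of incomplete insurance.

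*Contests.* With two bidders, (10) resembles the piecewise linear difference-form contests of Che and Gale (2000). Here the form arises from revenue maximization.

### 6.2. Conclusion

Under Assumptions D and T, win-lose dependent transfers are optimal for every monotone rule. In the cases covered by Theorem 1(ii) and (iii), non-monotone rules add no revenue. Lotteries and sure wins can add revenue, and the standard auctions need not remain optimal once they are allowed.

Several questions remain open. We do not determine the optimum over random non-monotone rules when $K>0$ or $\beta=0$. For the general no premium problem we obtain the reduction (R), but no explicit solution. The constraint $t\ge-K$ is treated for lotteries only under comonotonic additivity. The seller is ambiguity neutral throughout.

## Appendix A. Proofs for Section 2

**Proof of Lemma 1.** (i) The inequality follows from Assumption D and
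$$\mathbb E\big[q\,\mathbb E[\pi\mid\mathcal E]\big]=\mathbb E\big[\mathbb E[q\mid\mathcal E]\,\pi\big],$$
as in Proposition 2 of Baik and Hwang. For the second claim we use the theorem of Cherny and Grigoriev (2007). On an atomless probability space, a monotone concave functional on $L^\infty$ that commutes with adding constants, and never decreases under conditional expectation, depends only on the distribution of its argument.

(ii) Choose $q\in\Delta$ with $\mathbb E[q\pi]\le V(\pi)+\varepsilon/2$. Divide the range of $\pi$ into finitely many intervals of length at most $\varepsilon/2$, and condition $q$ on the resulting partition. Each cell keeps its mass, so $\mathbb E[q\pi]$ changes by at most $\varepsilon/2$.

Discard null cells and pool adjacent violators, as in isotonic regression. That is, whenever $q$ is larger on a cell than on the preceding cell, merge the two and condition again. This moves mass toward lower values of $\pi$, so it does not increase $\mathbb E[q\pi]$. Every step stays in $\Delta$. After finitely many steps, $q$ is a nonincreasing step function of $\pi$.

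(iii) By (i), $g$ is well defined, and it is nondecreasing because $V$ is monotone. We have $h(s)=\sup_q\mathbb E[q\mathbf 1_E]$ for any event $E$ of probability $s$. Given $q$ and $s'<s$, choose the subset of $E$ of probability $s'$ on which $q$ is largest. It carries at least the fraction $s'/s$ of the $q$-mass of $E$. Hence $h(s')\ge(s'/s)h(s)$.

For $p<p'<1$, this gives
$$1-g(p')\le1-g(p)\le\frac{1-p}{1-p'}\,(1-g(p')).$$
Letting $p\uparrow p'$ proves left-continuity. ∎

## Appendix B. Proofs for Section 3.2

**Proof of Proposition 1.** By superadditivity, a type $\theta\ge z$ who reports $z$ obtains at least $U(z)+(\theta-z)Y(z)$. This gives the first inequality.

Let $S\subset[\underline\theta,\theta]$ be a finite set containing $\underline\theta$. Chain the first inequality through the points of $S$ at which $Y$ exceeds its values at all earlier points of $S$. Since $U(\underline\theta)\ge0$,
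$$U(\theta)\ge\int_{\underline\theta}^\theta\max\{Y(s):s\in S,\ s\le z\}\,dz.$$
Given a partition $(z_j)$ of $[\underline\theta,\theta]$, include in $S$ points $s_j\le z_j$ with $Y(s_j)\ge M(z_j)-\varepsilon$. The integral is then at least the lower Riemann sum of $M$, minus $\varepsilon\bar\theta$. Refine the partition and let $\varepsilon\downarrow0$. ∎

**Proof of Proposition 2.** Fix a type for which (2) holds a.e. Apply Lemma 1(ii) to $x=x(\theta,\cdot)$. This gives $q=\psi(x)\in\Delta$ with $y:=\mathbb E[qx]\in[Y,Y+\varepsilon]$.

Let primes denote evaluation at an independent copy $\omega'$, and put
$$B:=(\alpha+\gamma x')t-(\alpha+\gamma x)t'-K(x-x').$$
The variable $B$ changes sign when $\omega$ and $\omega'$ are exchanged. It is nonpositive a.e. on $\{x>x'\}$, where $q'\ge q$. On $\{x=x'\}$ we have $q'=q$. So $(q'-q)B\le0$ a.e., and
$$0\ge\tfrac12\mathbb E[(q'-q)B]=\mathbb E[q'B]=(\alpha+\gamma y)T-(\alpha+\gamma X)\mathbb E[qt]-K(X-y).$$
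Since $q\in\Delta$, we have $\mathbb E[qt]\le\theta y-U$. Letting $\varepsilon\downarrow0$ gives
$$(\alpha+\gamma Y)T\le(\alpha+\gamma X)(\theta Y-U)+K(X-Y),$$
which rearranges to (5).

Also $\theta X-U-T\ge0$, because $V\le\mathbb E$. Together with (5), this gives $T\le\Phi$. If $\alpha+\gamma Y=0$, note that (5) makes the numerator in $\Phi$ zero. ∎

**Proof of Lemma 2.** If $I$ has at most one point, take the identity. Otherwise, let $k_1<\dots<k_m$ be the values taken with positive probability. Cut $I$ into consecutive intervals $I_j$ with $P(I_j)=P(k=k_j)$.

Since $P$ is atomless, a quantile transform carries $P|_{I_j}$ to $P|_{\{k=k_j\}}$. Modify it on a null set so that all its values lie in $\{k=k_j\}$. These maps define $\sigma$.

If $z$ is interior to $I_j$, full support gives $P(I\cap[\underline\theta,z])>P(k<k_j)$. So some $s\le z$ in $I$ has $k(s)\ge k_j$. ∎

## Appendix C. Proofs for Sections 4 and 5

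**Proof of Proposition 3.** Fix $\theta$ and put $\zeta:=\theta x+K$. The function $c\mapsto V(\min\{\zeta,c\})$ is continuous and nondecreasing. It is at most $c$, and it reaches $\theta Y+K\ge U^*$. Hence $c(\theta)$ exists, lies in $[0,\bar\theta+K]$, and is measurable.

The concave function $s\mapsto V(\min\{\zeta,c(\theta)\}+sx)$ equals $U^*+sY$ for $s\ge0$, by comonotonic additivity. It therefore lies weakly below that line for all $s$. Feasibility follows as in Theorem 1(i).

Let $\pi\le\zeta$ be the payoff under another feasible transfer. Then $V(\pi)\ge U^*$ by Proposition 1. Choose $c'$ such that $\pi':=\min\{\zeta,c'\}$ has mean $\mathbb E\pi$, and take $q=\psi(\pi')$ from Lemma 1(ii).

The difference $q-\psi(c')$ is nonnegative. It vanishes unless $\pi'<c'$, in which case $\pi'=\zeta\ge\pi$. Hence
$$\mathbb E[q(\pi-\pi')]=\mathbb E[(q-\psi(c'))(\pi-\pi')]\le0.$$
Letting $\varepsilon\downarrow0$ gives $V(\pi')\ge V(\pi)\ge U^*$. So $c'\ge c(\theta)$, and $\mathbb E\pi\ge\mathbb E\min\{\zeta,c(\theta)\}$. Since $T=\theta X-\mathbb E\pi$, the stated transfer is optimal. ∎

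**Proof of Proposition 4.** Index types by $s=1-F(\theta)$. Under $x^r$, a type above $r$ pays
$$\theta X-U^*-(\alpha\theta+\gamma U^*)\,\kappa(s),\qquad\kappa(s):=\frac{h(s)-s}{\beta-\gamma h(s)}.$$
The hypotheses give positive constants with $c_1h\le\kappa\le c_2h$ near $0$.

For small $\delta$, change the rule so that bidder 1 wins whenever $s_1<\delta$. Types with $s<\delta$ now have $X_1=1$ and $X_2=1-\delta$. Other types are unaffected. The new rule is deterministic and monotone. Revenue changes in three ways.

- Surplus falls by $O(\delta^3)$, because the winner changes only when both types lie in an interval of length $O(\delta)$.
- On that interval, $Y_i$ changes by at most $h(\delta)$. So $\mathbb E[U_i^*]$ changes by $O(\delta^2h(\delta))$.
- On that interval, $\kappa(s)$ is replaced by $0$ for bidder 1 and by $\kappa(\delta)$ for bidder 2. Under both rules its coefficient is $A+O(\delta)$, where $A:=\alpha\bar\theta+\gamma U^*(\bar\theta)>0$ is computed under $x^r$.

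Put $\Lambda(\delta):=\int_0^\delta\kappa(s)\,ds$. Since $h(\delta)\ge\delta$, the gain in revenue is
$$A\,[2\Lambda(\delta)-\delta\kappa(\delta)]+O(\delta^2h(\delta)).$$
By Lemma 1(iii), $\Lambda(\delta)\ge c_1\delta h(\delta)/2$.

Suppose that the gain is nonpositive for all small $\delta$. Then $2\Lambda-\delta\Lambda'\le c_3\delta\Lambda$ a.e. near $0$, for some constant $c_3$. Equivalently,
$$\frac{d}{d\delta}\log\frac{\Lambda(\delta)}{\delta^2}\ge-c_3.$$
Integrating from $\delta$ to a fixed $\delta_0$ shows that $\Lambda(\delta)/\delta^2$ stays bounded as $\delta\downarrow0$. This contradicts $h(\delta)/\delta\to\infty$.

It remains to check Example 1. Under contamination, $g(p)=(1-\eta)p$ for $p<1$, which gives both conditions. Under relative entropy, $g(p)>0$ whenever $-\log(1-p)>\eta$. For fixed $m$, take the density that equals $m$ on an event of probability $s$ and is constant elsewhere. Its entropy tends to $0$ with $s$, so $\liminf h(s)/s\ge m$. ∎

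**Proof of Proposition 5.** We use the standard properties of ironing (Myerson, 1981). The function $\bar J_i$ is bounded and nondecreasing. For bounded nondecreasing $y$, we have $\mathbb E[J_iy]\le\mathbb E[\bar J_iy]$, with equality if $y$ is a.e. a function of $\bar J_i$.

For monotone $x$, Corollary 2 and Fubini's theorem give
$$R(x)=\sum_i\mathbb E[J_iY_i]\le W(x). \tag{12}$$
Equality holds if each $Y_i$ is a.e. a function of $v_i$ that vanishes where $v_i=0$. By Theorem 1(ii), it suffices to find a monotone maximizer of $W$ with this property and to prove (8).

*Existence and duality.* Modulo null sets, allocation rules form a convex weak\* compact subset of $(L^\infty)^n$. Let $L(x,q):=\sum_i\mathbb E[v_iq_ix_i]$. Then $W(x)=\inf_{q\in\mathcal Q}L(x,q)$. To approach the infimum, select for each type the first $\varepsilon$-optimal element of a countable dense subset of $\Delta_i$. Hence $W$ is weak\* upper semicontinuous and attains its maximum.

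The form $L$ is bilinear, weak\* continuous in $x$ and $L^1$-continuous in $q$. Both domains are convex and the first is compact. The minimax theorem (Sion, 1958) therefore gives $\max_x\inf_qL=\inf_q\max_xL$. Maximizing $L$ pointwise yields (8).

*Ironing.* Replace a maximizer by its conditional expectation given $(v_1,\dots,v_n)$. For bidder $i$, averaging over the opponents' types does not lower $Y_i$, by Lemma 1(i). Averaging over her own type does not lower $\mathbb E[v_iY_i]$, by concavity of $V_i$. Also set $x_i=0$ where $v_i=0$. The result is a maximizer for which $Y_i$ is a function of $v_i$ that vanishes where $v_i=0$.

*Monotonicity.* Suppose that, for some rationals $c$ and $y$, both $\{v_i<c,\,Y_i>y\}$ and $\{v_i>c,\,Y_i<y\}$ have positive probability. Exchange subsets of equal positive probability by a measure-preserving map $\sigma$. By (6), this raises $W$ by
$$\mathbb E[(v_i-c)(Y_i\circ\sigma-Y_i)]>0,$$
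which is impossible. So, outside a null set $N_i$, $Y_i$ agrees with a nondecreasing function $y_i:\Theta\to[0,1]$.

At profiles where only bidder $i$ has $\theta_i\in N_i$, give her probability $y_i(\theta_i)$ and give the others zero. Where several bidders have such types, withhold the object. The resulting maximizer has $Y_i=y_i$ everywhere, so it is monotone and attains equality in (12). ∎

**Proof of Corollary 3.** (i) Let $m_i(\theta_i):=\operatorname{ess\,inf}x_i(\theta_i,\cdot)$. Then $x_i\ge m_i$ a.e., and independence gives $\sum_i\operatorname{ess\,sup}m_i\le1$. Therefore
$$W(x)=\sum_i\mathbb E\big[(1-\eta)v_i(x_i-m_i)+v_im_i\big]\le(1-\eta)\mathbb E[v^{\max}]+\sum_i\mathbb E[m_ie_i],$$
which is at most (9). The stated rule, with ties broken by index, attains (9).

The ratio $\mathbb E[v^{\max}\mid\theta_i]/v_i$ is a nonincreasing function of $v_i>0$. So $\{e_i>0\}$ is an upper interval, determined by $v_i$ and contained in $\{v_i>0\}$. The rule is thus monotone and attains equality in (12).

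(ii) We use the dual formula for a relative entropy ball (Ahmadi-Javid, 2012):
$$V(\pi)=\max_{\lambda\ge0}\big\{-\lambda\log\mathbb E[e^{-\pi/\lambda}]-\lambda\eta\big\}.$$
At $\lambda=0$ the expression means its limit, $\operatorname{ess\,inf}\pi$.

Let $x$ maximize $W$, with $x_i=0$ a.e. where $v_i=0$. Let $\lambda_i(\theta)$ be the least maximizer for $\pi=x_i(\theta,\cdot)$. It is measurable and at most $1/\eta$, and it vanishes a.e. where $v_i=0$.

Where $\lambda_i=0$, we have $Y_i=\operatorname{ess\,inf}x_i$. For these types, replace $x_i$ by $\min\{x_i,Y_i\}$ and put $a_i:=Y_i$. This leaves every $Y_j$ unchanged and gives $x_i=a_i$ a.e.

Where $\lambda_i>0$, put $Z_i:=\mathbb E[e^{-x_i/\lambda_i}\mid\theta_i]$, and define
$$\Gamma(x'):=\sum_{i:\lambda_i>0}\frac{v_i\lambda_i}{Z_i}\,e^{-x_i'/\lambda_i}.$$
At each profile, let $x'$ minimize $\Gamma$ over allocations that keep the coordinates with $\lambda_i=0$ fixed. By strict convexity, $x'$ is a.e. unique and is measurable. We have $0\le\Gamma(x')\le\Gamma(x)$ and $\mathbb E\Gamma(x)=\sum_i\mathbb E[v_i\lambda_i]<\infty$.

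The dual formula and $-\log u\ge1-u$ give
$$W(x')-W(x)\ge\mathbb E[\Gamma(x)-\Gamma(x')].$$
Hence $x=x'$ a.e. Since $\Gamma$ is strictly decreasing in the free coordinates, the supply constraint binds whenever some $\lambda_i>0$. The Kuhn–Tucker conditions provide a number $\nu$ such that, for $\lambda_i>0$,
$$v_ie^{-x_i/\lambda_i}/Z_i\le e^\nu,\quad\text{with equality if }x_i>0. \tag{13}$$
This is (10), with $a_i=\lambda_i\log(v_i/Z_i)$. Applying the argument to $x^*$ proves (ii).

(iii) Here $\bar J=J$. By Propositions 1 and 2, every admissible mechanism has $T\le\theta Y-\int_{\underline\theta}^\theta Y$, so $\operatorname{Rev}(x,t)\le W(x)$. The allocation rule of an optimal mechanism therefore maximizes $W$.

Suppose that this rule is deterministic. Set $x_i=0$ where $v_i=0$, and make the replacement described in (ii). The rule remains a deterministic maximizer. Types with $\lambda_i=0$ have $X_i\in\{0,1\}$. Types with $\lambda_i>0$ have nonconstant allocations, so $e^{-1/\lambda_i}<Z_i<1$.

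Suppose that $\{\theta:\lambda_1(\theta)>0,\ \lambda_2(\theta)>0\}$ has positive probability. Then, for some $\delta>0$, it has a subset $S$ of positive probability on which $Z_1,Z_2\le1-\delta$ and $v(\theta)/v(\theta')>1-\delta$ for all $\theta,\theta'\in S$. At a.e. profile in $S\times S$, one bidder $i$ wins and the other, $j$, loses. Then (13) gives $v(\theta_j)/Z_j<v(\theta_i)$, a contradiction. So for a.e. $\theta$, at least one of $X_1(\theta)$ and $X_2(\theta)$ lies in $\{0,1\}$.

Now suppose that such maximizers $x^\eta$ exist along a sequence $\eta\downarrow0$. Let $x^0$ award the object to the highest positive $v_i$. Pinsker's inequality gives $Y_i\ge X_i-\sqrt{\eta/2}$. Thus
$$\sum_i\mathbb E[v_ix_i^\eta]\ge W(x^\eta)\ge W(x^0)\to\mathbb E[v^{\max}].$$
Positive ties have probability zero, and $x_i^\eta=0$ where $v_i=0$. It follows that $x^\eta\to x^0$ in probability. Hence, on $\{v>0\}$, both $X_1^\eta$ and $X_2^\eta$ converge in probability to $F(\theta)$, which lies in $(0,1)$ a.e. This contradicts the preceding paragraph. ∎

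**Proof of Proposition 6.** By Theorem 1(iii), it suffices to maximize $R$ over deterministic monotone rules. For these, $Y=(1-\eta)X$ if $X<1$, and $Y=1$ if $X=1$. In particular, $X$ is nondecreasing.

By independence, at most one bidder has $X=1$ with positive probability. Call her bidder 1, and let $s:=\inf\{\theta:X_1(\theta)=1\}$. If there is no such bidder, let $s:=\bar\theta$.

By Corollary 1, a type with $X<1$ pays $\theta X-\int_{\underline\theta}^\theta X$ in expectation. A type $\theta>s$ of bidder 1 pays $s-(1-\eta)\int_{\underline\theta}^sX_1$. Fubini's theorem gives
$$R(x)=s(1-F(s))+\mathbb E\Big[\mathbf 1_{\{\theta_1\le s\}}\Big(J^s(\theta_1)x_1+\sum_{j\ge2}J(\theta_j)x_j\Big)\Big]. \tag{14}$$
This is at most (11), where the maximum over $s$ exists by continuity.

Conversely, take the stated rule, with ties broken by index. It is monotone, because $J^s$ is a convex combination of $J$ and $\theta+F/f$. For $\theta<s$ we have $J^s(\theta)\le\theta<\bar\theta=J(\bar\theta)$, so $X_1(\theta)<1$. For $j\ge2$, every type below $\bar\theta$ loses to the highest types of bidder 1. Hence (14) applies, and the rule attains (11). ∎
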